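# Mixing Times under Perturbation: Product Chains and Cayley Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speeding up some transitions of a reversible Markov chain can make it mix more slowly. We determine the largest possible delay in two settings.

First, take $m$ independent copies of a fixed finite, irreducible, reversible chain in continuous time, and increase transition rates while keeping detailed balance for the same stationary distribution. The largest total variation mixing time obtainable is $(1+o(1))\alpha^{-1}\log m$, where $\alpha$ is the modified log-Sobolev constant of one copy. One comes arbitrarily close to this constant with increases by factors that do not depend on $m$.

Second, we give bounded-degree Cayley graphs on $N$ vertices on which changing edge weights by factors of at most $1+\varepsilon$, for any fixed $\varepsilon>0$, multiplies both the total variation and the uniform mixing time by order $\log\log N$. For the uniform mixing time this is the largest possible order. This answers a question of Hermon, going back to Pittet and Saloff-Coste, and a question of Kozma.

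**Contents.** 1 Introduction and preliminaries. 2 Perturbations and mixing times. 3 Main results. 4 Tools. 5 Proofs of the main results.

## 1 Introduction and preliminaries

A Markov chain used for sampling is often analyzed by comparison with a simpler one. Suppose that two reversible chains have the same stationary distribution, and that every transition is at least as fast in the first as in the second. Then the relaxation time of the first is no larger. One would like to draw the same conclusion for the mixing time.

Lovász and Winkler [16], extending work of Aldous [3], sorted the many definitions of mixing time into a few groups of equivalent ones. For reversible chains the total variation mixing time belongs with the hitting times of sets, and the relaxation time lies in a different group. The difference shows under perturbation. Ding and Peres [8] built graphs on which a bounded change of edge weights changes the order of the total variation mixing time, and Hermon [10] did the same for the uniform mixing time. On trees, by contrast, the total variation mixing time is robust [21, 1]. These results leave open how large the mixing time of a *given* chain can be made. We do not have a formula for arbitrary chains, but we answer the question for two families.

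The first consists of the powers of an arbitrary reversible chain. The $m$-th power mixes in time about $(2\lambda)^{-1}\log m$, where $\lambda$ is the spectral gap. The entropy method gives only the bound $\alpha^{-1}\log m$, which may be much larger, but which survives any increase of the rates. We show that among bounds that survive, this one is optimal, including its constant. In particular $\alpha$ can be expressed exactly through hitting times. (Hermon and Peres [12] characterized the ordinary log-Sobolev constant through hitting times, up to constant factors.) Whether extra updates can delay mixing was studied by Peres and Winkler [22] and Holroyd [13]. Their updates are scheduled independently of the state, whereas our extra rates depend on it.

The second family consists of Cayley graphs. On a transitive graph the uniform mixing time is determined by the eigenvalues, so it is robust under perturbations that preserve transitivity. Hermon [10, Question 1.7] asked whether it is robust under all bounded perturbations, and traced the question to Pittet and Saloff-Coste [23]. The total variation version appears in [8], and Hermon and Kozma [11] found sensitivity in total variation for Cayley graphs of unbounded degree. We show that the answer is negative for both notions, with bounded degree and arbitrarily small perturbations.

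Several ingredients come from elsewhere. Aharonov, Ben-Or, Impagliazzo and Nisan [2] showed that noisy reversible circuits on $m$ bits can retain information for order $\log m$ steps and no longer, using an entropy bound and a scheme that repeatedly discards bits. Conversion between distributions at the ratio of their relative entropies is familiar in thermodynamics [5], and error correction by random regrouping goes back to von Neumann [20]. The work here is to realize such a scheme at the optimal rate, for every base chain, in a time-homogeneous reversible chain with no new transitions. The second construction is a ratchet, in the spirit of the model of Maxwell's demon in [18].

### 1.1 Preliminaries

All chains are finite, irreducible and reversible, with at least two states. We write $\pi$ for the stationary distribution, $\hat\pi=\min_x\pi_x$, and $\|\sigma-\sigma'\|$ for total variation distance. Logarithms are natural. Put
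$$D(\sigma)=\sum_x\sigma_x\log\frac{\sigma_x}{\pi_x},\qquad \operatorname{Ent}(g)=\pi(g\log g)-\pi(g)\log\pi(g).$$

For a continuous-time chain on $V$ with rates $Q(x,y)$, let $P_t$ be the semigroup, let $\sigma^t=\sigma P_t$, and let $q$ be the largest total jump rate. The Dirichlet form is
$$\mathcal E(f,g)=\frac12\sum_{x\ne y}\pi_xQ(x,y)(f_x-f_y)(g_x-g_y).$$
The *modified log-Sobolev constant* $\alpha$ is the largest number such that $\alpha\operatorname{Ent}(g)\le\mathcal E(g,\log g)$ for all $g>0$. Equivalently, it is the largest number such that
$$D(\sigma^t)\le e^{-\alpha t}D(\sigma)\qquad\text{for all }\sigma\text{ and }t\ge0.\tag{1}$$
One has $0<\alpha\le2\lambda$; see [4]. Since $P_t$ is invertible, $D(\sigma^t)$ is positive and strictly decreasing to $0$ whenever $\sigma\ne\pi$.

The *type* of a word in $V^n$ is the empirical distribution of its letters. There are at most $(n+1)^{|V|}$ types, and each type $\kappa$ satisfies [6, §11.1]
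$$(n+1)^{-|V|}e^{-nD(\kappa)}\le\pi^{\otimes n}(\text{words of type }\kappa)\le e^{-nD(\kappa)}.\tag{2}$$

## 2 Perturbations and mixing times

### 2.1 Mixing measures and perturbations: definitions

Let $\Delta(t)=\max_x\|P_t(x,\cdot)-\pi\|$. The *total variation mixing time* $\mathcal T$ is the first time at which $\Delta(t)\le1/4$. The *uniform mixing time* $\mathcal T_\infty$ is the first time at which $|P_t(x,y)/\pi_y-1|\le1/2$ for all $x,y$. Clearly $\mathcal T\le\mathcal T_\infty$. By reversibility,
$$\max_{x,y}\Big|\frac{P_{2t}(x,y)}{\pi_y}-1\Big|=\max_x\Big\|\frac{P_t(x,\cdot)}{\pi}-1\Big\|_2^2\ge4\Delta(t)^2.\tag{3}$$
Following [16], we write $\mathcal H(x,Z)$ for the expected time to hit $Z$ from $x$, and define the *set access time* by
$$\mathcal S=\max_{x,Z}\pi(Z)\mathcal H(x,Z).$$

The $m$-th *power* of a continuous-time chain consists of $m$ independent copies. Its edges change one coordinate along a transition of positive rate.

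Let $w(x,y)=w(y,x)\ge1$ be weights on the edges of a chain. The corresponding *acceleration* has rates $w(x,y)Q(x,y)$. It is reversible with the same stationary distribution.

On a graph we also consider the *reweighted lazy walk*. This discrete-time chain stays put with probability $1/2$, and otherwise picks an incident edge with probability proportional to $w$. A family of graphs is *robust* in the sense of [10] if bounded reweighting changes $\mathcal T_\infty$ by a bounded factor.

We quote two results of Diaconis and Saloff-Coste [7] for continuous time. Let $\alpha_{\rm LS}$ be the largest number with $\alpha_{\rm LS}\operatorname{Ent}(f^2)\le\mathcal E(f,f)$ for all $f$. Then
$$\|P_tf\|_2\le\|f\|_p\qquad\text{if }1<p\le2\text{ and }(p-1)e^{4\alpha_{\rm LS}t}\ge1,\tag{4}$$
and, with absolute constants,
$$\frac c{\alpha_{\rm LS}}\le\mathcal T_\infty\le\frac{C\,(1+\log_+\log(1/\hat\pi))}{\alpha_{\rm LS}}.\tag{5}$$

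### 2.2 Examples

The unperturbed $m$-th power has $\mathcal T\sim(2\lambda)^{-1}\log m$ [15, §20.4]. The ratio $2\lambda/\alpha$ will turn out to be the asymptotic factor by which acceleration can delay it.

**Example 2.1 (Cube and Hamming graphs).** For the symmetric two-state chain, $\alpha=2\lambda$ [4]. On the other hand, suppose that an eigenfunction $\phi$ for $\lambda$ has $\pi(\phi^2)=1$ and $\pi(\phi^3)\ne0$. For $g=1+t\phi$,
$$\frac{\mathcal E(g,\log g)}{\operatorname{Ent}(g)}=2\lambda\Big(1-\frac t6\,\pi(\phi^3)+O(t^2)\Big),$$
so $\alpha<2\lambda$. This covers the biased cube and the Hamming graphs over three or more letters.

**Example 2.2 (Fat path).** This is a continuous-time version of [16, Example 2.6]. The walk on $\{1,\dots,n\}$ steps down at rate $2$ and up at rate $1$, and its spectral gap is at least $3-2\sqrt2$. Started at $n$, it has relative entropy $O(n)$. At time $n/10$ it is still in the upper half with probability at least $1/2$. That half has exponentially small measure, so the relative entropy is still of order $n$. Hence $\alpha=O(1/n)$ by (1), and $2\lambda/\alpha$ can be arbitrarily large.

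## 3 Main results

### 3.1 Product chains

Fix a continuous-time chain with modified log-Sobolev constant $\alpha$. Asymptotic statements refer to $m\to\infty$, and implicit constants may depend on this chain.

**Theorem 3.1.**

*(a) Every chain on $V^m$ that is reversible for $\pi^{\otimes m}$, and whose rates are at least those of the $m$-th power, satisfies*
$$\mathcal T,\ \mathcal S\le\frac{\log m}\alpha+O(1),\qquad\mathcal T_\infty\le(2+o(1))\frac{\log m}\alpha.$$
*The error terms are uniform over these chains.*

*(b) For every $\beta>\alpha$ there is a number $\Lambda$, depending only on $\beta$ and the base chain, such that for all large $m$ the $m$-th power has an acceleration with weights in $\{1,\Lambda\}$ for which*
$$\mathcal T,\ \mathcal S\ge\frac{\log m}\beta,\qquad\mathcal T_\infty\ge\frac{2\log m}\beta.$$

Part (a) follows from standard methods, and the main assertion is (b). Note that (a) allows new transitions and unbounded rates, while (b) uses neither.

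**Corollary 3.2.** *Let $\mathcal T(m,\Lambda)$ be the supremum of $\mathcal T$ over accelerations of the $m$-th power with weights at most $\Lambda$. Then*
$$\frac1\alpha=\lim_{m\to\infty}\frac{\mathcal T(m,\infty)}{\log m}=\lim_{\Lambda\to\infty}\liminf_{m\to\infty}\frac{\mathcal T(m,\Lambda)}{\log m}.$$
*The same holds with $\mathcal S$ or $\mathcal T_\infty/2$ in place of $\mathcal T$.*

### 3.2 Cayley graphs

Since $\Lambda$ depends on the base chain, Theorem 3.1 does not give an unbounded delay with a fixed bound on the weights. The next result does.

Let $B$ be a $d$-regular Cayley graph with $m$ vertices. The *lamplighter graph* $B\wr B$ has vertices $(z,u)$, where $u\in B$ is the position of a walker and $z=(z_v)_{v\in B}\in B^B$ lists the states of the lamps. An edge moves either $u$ or $z_u$ along an edge of $B$. This is a $2d$-regular Cayley graph of a wreath product, with $N=m^{m+1}$ vertices. By its continuous-time walk we mean the chain with rate $1/(4d)$ on each edge.

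**Theorem 3.3.** *Fix $d\ge3$ and $\gamma>0$. Let $B$ be a sufficiently large bipartite $d$-regular Cayley graph whose simple random walk has second largest eigenvalue at most $1-\gamma$. Let $G=B\wr B$ have $N$ vertices. The following hold with constants depending only on $d$ and $\gamma$.*

*(a) For the lazy walk on $G$, both $\mathcal T$ and $\mathcal T_\infty$ have order $\log N$. For the continuous-time walk, $\mathcal T_\infty=O(\log N)$ as well.*

*(b) For every $0<\varepsilon\le1$ there are edge weights in $[1,1+\varepsilon]$ such that*
$$\mathcal T\ge c\,\varepsilon^3\log N\log\log N,$$
*both for the reweighted lazy walk and for the accelerated continuous-time walk.*

*(c) For all edge weights in $[1,2]$, the reweighted lazy walk has $\mathcal T_\infty\le C\log N\log\log N$.*

Arbitrarily large graphs $B$ of this kind exist for $d=6$ [17]. So bounded-degree Cayley graphs are not robust.

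Kozma [14] asked whether the spectral profile bound of Goel, Montenegro and Tetali [9] can exceed $\mathcal T_\infty$ by a factor of order $\log\log N$ on transitive graphs. For fixed $\pi$, that bound can only decrease when the Dirichlet form increases. So the bound for $G$ also bounds the mixing time of the acceleration in (b), and we obtain the answer.

**Corollary 3.4.** *On the graphs $G$ of Theorem 3.3, the spectral profile bound is at least $c\,\mathcal T_\infty\log\log N$.*

## 4 Tools

### 4.1 Entropy inequalities

**Lemma 4.1.** *Let $\Psi\ge0$ be a function of two variables. If a chain satisfies*
$$\operatorname{Ent}(g)\le\sum_{x\ne y}\pi_xQ(x,y)\Psi(g_x,g_y)\qquad\text{for all }g>0,$$
*then so does every chain described in Theorem 3.1(a). The same is true with variance in place of entropy.*

*Proof.* Under a product measure, entropy and variance are at most the sums of their averages over single coordinates. This gives the inequality for the power. Increasing the rates only increases the right side. □

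The next lemma concerns the $p$-log-Sobolev inequalities studied in [19].

**Lemma 4.2.** *For every $0<\alpha'<\alpha$ there is $p_0\in(1,2]$ such that, for $1<p\le p_0$ and all $g>0$,*
$$\alpha'\operatorname{Ent}(g)\le\frac{p^2}{p-1}\,\mathcal E(g^{1/p},g^{1-1/p}).$$

*Proof.* Otherwise the inequality fails along a sequence with $p\to1$. By homogeneity and compactness we may assume that the functions $g$ have mean $1$ and converge. The contribution of an edge $xy$ to the right side is $\pi_xQ(x,y)$ times
$$\int_{g_y}^{g_x}t^{1/p-1}\,dt\ \int_{g_y}^{g_x}t^{-1/p}\,dt.\tag{6}$$
If the limit function has a zero, some edge joins a zero to a positive value, and for this edge (6) tends to infinity. This is impossible, since $\operatorname{Ent}(g)\le\log(1/\hat\pi)$. If the limit is positive, then (6) equals $(1+o(1))(g_x-g_y)(\log g_x-\log g_y)$ on every edge. This contradicts $\alpha'<\alpha$. □

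### 4.2 Concentrating entropy

We need a way to move relative entropy into fewer coordinates using only existing transitions. Fix a rational $0<r<1$. If $rn$ is an integer, the *head* of a word in $V^n$ consists of its first $rn$ letters. A set of words is *connected* if it induces a connected subgraph of the $n$-th power.

**Lemma 4.3.** *Suppose that $rD(\mu)<D(\nu)$. Then there is $\delta_0>0$ such that, for every $\delta>0$ and all large $n$ with $rn$ integral, some connected set $K\subseteq V^n$ has these properties:*

*(a) $K$ contains every word whose type is within $\delta_0$ of $\nu$;*

*(b) under $\pi^{\otimes n}$ conditioned on $K$, the expected type of the head is within $\delta$ of $\mu$.*

*Proof.* We first construct a *straight path* between any two words $x$ and $y$. Classify the coordinates $i$ by the pair $(x_i,y_i)$ and by whether $i$ lies in the head. In a class of size $l$, give the $j$-th member the label $j/l$. Change the coordinates in increasing order of label, each along a shortest path of the base chain.

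At every moment there is a $t\in[0,1]$ such that, in each class, the number of completed coordinates differs by at most $1$ from $t$ times the size of the class. So the type stays within $O(1/n)$ of the segment joining the types of $x$ and $y$, and the same holds for the head. The path has $O(n)$ vertices.

Choose $\delta_0$ so that $D>rD(\mu)$ on the closed ball of radius $2\delta_0$ about $\nu$. Let $E$ be the set of words in (a), and let $S$ be the set of words whose head has type within $\delta/4$ of $\mu$. Let $K$ be the union of straight paths between all pairs in $E$, straight paths between all pairs in $S$, and one straight path from some $x\in E$ to some $y\in S$. Then $K$ is connected and (a) holds.

By (2), $\pi^{\otimes n}(S)\ge e^{-rnD(\mu)-o(n)}$. The words on paths of the first kind have types within $2\delta_0$ of $\nu$. By (2) again, their total measure is exponentially smaller than that of $S$.

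The same is true of the last path. Indeed, the logarithm of the measure of a word is linear in its type, so each word on this path has measure $O(\pi^{\otimes n}(x)+\pi^{\otimes n}(y))$. The word $x$ has just been accounted for. Since membership in $S$ depends only on the head,
$$\pi^{\otimes n}(y)\le\pi^{\otimes n}(S)\,(\max_v\pi_v)^{(1-r)n}.$$

All remaining words of $K$ have heads of type within $\delta/2$ of $\mu$. They carry all but $o(1)$ of the conditional measure, which proves (b). □

The tolerance $\delta_0$ does not depend on the precision $\delta$. This will keep errors from accumulating.

### 4.3 Clocks

A large set of freely evolving coordinates can be used to tell time.

**Lemma 4.4.** *Fix $\eta>0$. Run $l$ independent copies of the base chain from a word of type $\kappa$, and let $\kappa(t)$ be the type at time $t$. For $T\ge1$, with probability at least $1-CTe^{-cl}$,*
$$|D(\kappa(t))-D(\kappa^t)|<\eta\qquad\text{for all }0\le t\le T.$$
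*The constants depend only on $\eta$ and the chain.*

*Proof.* Choose $\eta'>0$ so that $D$ varies by less than $\eta$ over distances at most $4\eta'$. Take a grid of times with mesh $\eta'/q$. Hoeffding's inequality gives two statements at each grid point $t$, each failing with probability $O(e^{-cl})$: we have $\|\kappa(t)-\kappa^t\|\le\eta'$, and at most $2\eta'l$ coordinates jump before the next grid point. Between grid points, $\kappa^t$ moves by at most $\eta'$. A union bound finishes the proof. □

### 4.4 Level sets of hitting times

For a matching $M$, let $\bar u$ denote the partner of a matched vertex $u$.

**Lemma 4.5.** *Let $B$ be as in Theorem 3.3, with $m$ vertices. Let $b=d+1$ and $0<a\le1$. There are functions $h,s$ on $B$ and a matching $M$ with the following properties, where $k(u)=(h(u)-h(\bar u))/2$ for matched $u$ and $k(u)=0$ otherwise.*

*(a) $\min h=1$, and $\sum_{v\sim u}(h(v)-h(u))\le1$ for every $u$.*

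*(b) $|s(u)|\le2b\,h(u)$ and $|s(u)-s(v)|\le2b\,|h(u)-h(v)|$ for all $u,v$.*

*(c) $|s(u)-k(u)|\le a|k(u)|$ for matched $u$.*

*(d) $\sum_u|k(u)|\ge c\,a\,m\log m$, where $c>0$ depends only on $d$.*

*Proof.* Fix a vertex $o$, and use hitting times for simple random walk on $B$. Put
$$h(u)=1+\frac1d\Big(\max_v\mathcal H(v,o)-\mathcal H(u,o)\Big).$$
The sum in (a) equals $1$ for $u\ne o$, and therefore equals $1-m$ at $o$. This proves (a). It also shows that $h(o)\ge m/d$, and that $h(v)\le b\,h(u)$ for adjacent $u,v$.

The difference $\mathcal H(v,o)-\mathcal H(\pi,o)$ is at most the mean length of an optimal stopping rule from $v$ to $\pi$ [16, inequality (3)]. After $O(\log m)$ steps the lazy walk has distribution at least $\pi/2$ from every start. So this mean length is $O(\log m)$ [16, Corollary 4.15]. Hence the average $\bar h$ of $h$ is $O(\log m)$.

For an edge $e$, let $h_e^-\le h_e^+$ be the values of $h$ at its ends, and put $\ell_e=h_e^+-h_e^-$. If $2\bar h\le t\le h(o)$, summing the identity for $h$ over $\{u:h(u)<t\}$ gives
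$$\sum_{e:\ h_e^-<t\le h_e^+}\ell_e=\#\{u:h(u)<t\}\ge\frac m2.$$
Integrate against $dt/t$, and use $\log(h_e^+/h_e^-)\le b\,\ell_e/h_e^+$. For large $m$ we get
$$b\sum_e\frac{\ell_e^2}{h_e^+}\ge\frac m2\log\frac{h(o)}{2\bar h}\ge\frac14\,m\log m.\tag{7}$$

Let $t_i=(2b^2)^{i+\omega}$ for $i\in\mathbb Z$, where $\omega$ is uniform in $[0,1]$. Call an edge $e$ with $\ell_e>0$ *centered* if some $t_i$ lies within $a\ell_e/2$ of $(h_e^-+h_e^+)/2$. This has probability at least $a\ell_e/(h_e^+\log(2b^2))$. By (7), we can fix $\omega$ so that the sum of $\ell_e$ over centered edges is at least $c'a\,m\log m$. The centered edges can be split into $2d$ matchings. Let $M$ be the one with the largest sum. This gives (d).

Define $\varphi(t)=t-t_i$ on each interval $[t_i/b,\,bt_i]$, and interpolate linearly on the gaps $[bt_i,\,2bt_i]$. On a gap the slope has absolute value $2b-1-1/b$. So $\varphi$ is $2b$-Lipschitz, with $\varphi(0+)=0$, and $s=\varphi\circ h$ satisfies (b).

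Finally, suppose that $u\bar u\in M$ is centered by $t_i$. Then $h(u)\in[t_i/b,\,bt_i]$, and hence
$$s(u)-k(u)=\frac{h(u)+h(\bar u)}2-t_i.$$
This proves (c). □

## 5 Proofs of the main results

### 5.1 Products: proof of Theorem 3.1(a)

By Lemma 4.1 and (1), the relative entropy at time $t$ is at most $e^{-\alpha t}m\log(1/\hat\pi)$. Pinsker's inequality gives $\Delta(t)\le C\sqrt m\,e^{-\alpha t/2}$, which proves the bound on $\mathcal T$.

For a set $Z$, put $g(x)=\int_0^\infty(P_t(x,Z)-\pi^{\otimes m}(Z))\,dt$. Outside $Z$, the generator applied to $g$ equals $\pi^{\otimes m}(Z)$. Stopping at the first visit to $Z$ gives, as in [16, Lemma 5.7],
$$\pi^{\otimes m}(Z)\,\mathcal H(x,Z)\le\max g-\min g\le\int_0^\infty\min\{1,2\Delta(t)\}\,dt\le\frac{\log m}\alpha+O(1).$$

For the uniform mixing time, fix $0<\alpha'<\alpha$ and take $p_0$ from Lemma 4.2. Let $f_t$ be the density at time $t$ from a fixed start, and put $p=p(t)=1+e^{\alpha't}/m$. Differentiation gives
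$$\|f_t\|_p^p\,\frac d{dt}\log\|f_t\|_{p(t)}=\frac{\alpha'(p-1)}{p^2}\operatorname{Ent}(f_t^p)-\mathcal E(f_t,f_t^{p-1}).$$
By Lemmas 4.1 and 4.2, this is nonpositive while $p\le p_0$. Also $\|f_0\|_{1+1/m}\le1/\hat\pi$. Hence $\|f_t\|_{p_0}\le1/\hat\pi$ by time $(\log m)/\alpha'$.

By Lemma 4.1, the spectral gap and $\alpha_{\rm LS}$ are at least those of the base chain. Using (4) and then the spectral gap, we reach $\|f_t-1\|_2^2\le1/2$ after a further time $O(1)$. Now apply (3) and let $\alpha'$ tend to $\alpha$. □

### 5.2 Products: proof of Theorem 3.1(b)

We choose a distribution $\mu$ that loses entropy nearly as slowly as possible. The chain will work in rounds. In each round, a set of coordinates with type close to $\mu$ evolves freely for a while. Its remaining entropy is then concentrated into a smaller set, again with type close to $\mu$.

**Parameters.** Since $\beta>\alpha$, by (1) there are $\mu$ and $\tau>0$ with $D(\mu^\tau)>e^{-\beta\tau}D(\mu)$. Put $\nu=\mu^\tau$. Choose a rational $r$ and $0<\xi\le\tau/10$ with
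$$e^{-\beta(\tau-\xi)}<r<D(\nu)/D(\mu).\tag{8}$$
Take $\delta_0$ from Lemma 4.3. Decreasing $\xi$ if necessary, assume that $\|\mu^t-\nu\|\le\delta_0/4$ for $|t-\tau|\le2\xi$.

Put $\theta_1=D(\mu^\tau)$ and $\theta_3=D(\mu^{3\tau/2})$. For $\kappa$ near $\mu$ and $\theta\in[\theta_3,\theta_1]$, there is a unique time at which $D(\kappa^t)=\theta$, and it depends continuously on $(\kappa,\theta)$. We write $T_i(\kappa)$ for the time belonging to $\theta_i$. Make the following choices in order.

1. Choose $0<\delta\le\delta_0/24$ so small that, on $U=\{\kappa:\|\kappa-\mu\|\le6\delta\}$, these times are defined and
$$|T_1-\tau|\le\xi,\qquad|T_3-3\tau/2|\le\xi.$$
Since the semigroup contracts total variation,
$$\|\kappa^t-\nu\|\le\delta_0/2\qquad\text{for }\kappa\in U,\ |t-\tau|\le2\xi.\tag{9}$$

2. Choose $n$ and $K$ as in Lemma 4.3. Take $n$ so large that $n$ independent samples from any distribution have type within $\delta_0/2$ of it with probability at least $1-\delta$.

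3. Choose $0<\eta\le\xi$ with $2\eta nq\le\delta$. Choose $\theta_2\in(\theta_3,\theta_1)$ so that $T_2-T_1\le\eta$ on $U$. Put $\zeta=\frac13\min_U(T_2-T_1)>0$.

4. Consider the $n$-th power restricted to $K$, with moves out of $K$ suppressed. It is irreducible, and its stationary distribution is $\pi^{\otimes n}$ conditioned on $K$. Choose $\Lambda\ge1$ so that it is within $\delta$ of stationarity at time $\Lambda\zeta$, from every start.

None of these choices depends on $m$.

**The weights.** Let $A_1=\{1,\dots,m\}$. Given $A_j$, order it uniformly at random. An initial segment $C_j$ is the $j$-th *clock*. Its size lies in $[\log^2m,\ \log^2m+n)$ and is chosen so that $n$ divides $|A_j\setminus C_j|$. Cut the rest into consecutive *blocks* of length $n$, called the blocks of level $j$. Let $A_{j+1}$ be the union of their heads. We do this for $j\le J$, where
$$J=\left\lfloor\frac{\log(m/\log^3m)}{\log(1/r)}\right\rfloor.$$
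Then $|A_j|\ge r^{j-1}m-O(\log^2m)\ge\frac12\log^3m$ for $j\le J+1$.

The *reading* $R_j$ of a configuration is the value of $D$ at the type of its coordinates in $C_j$. We say that *switch $j$ is on* if
$$\theta_2<R_j<\theta_1\qquad\text{and}\qquad R_i<\theta_3\ \text{ for all }i<j.$$
Give an edge weight $\Lambda$ if, for some $j$, switch $j$ is on and the edge moves a block of level $j$ between two words of $K$. All other edges have weight $1$. The blocks of level $j$ are disjoint from $C_1,\dots,C_j$, so moving such a block does not affect switch $j$. The weights are therefore symmetric.

Start the accelerated chain from a fixed configuration whose type is within $\delta$ of $\mu$.

**An auxiliary process.** We define a second process with the same start, which runs in rounds. Let $\kappa_j$ be the type of $C_j$ at the beginning of round $j$. The round lasts for time $T_2(\kappa_j)+\zeta$. During it, moves of level-$j$ blocks within $K$ are accelerated by $\Lambda$ exactly when $\theta_2<R_j<\theta_1$. No other moves are accelerated. If $\kappa_j\notin U$, or once round $J$ has ended, all coordinates evolve freely.

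In this process $C_j$ evolves freely from the beginning of round $j$ onward. Measure its *age* from that moment. Call it *accurate* if, for $i=1,2,3$, its reading is above $\theta_i$ at all ages up to $T_i(\kappa_j)-\zeta$, and below $\theta_i$ at all ages from $T_i(\kappa_j)+\zeta$ to $\log^2m$.

Call round $j$ *successful* if $\kappa_j\in U$, the clock is accurate, and the type of $A_{j+1}$ at the end of the round is within $5\delta$ of $\mu$.

**Lemma 5.1.** *All $J$ rounds are successful with probability $1-o(1)$.*

*Proof.* Condition on the history before round $j$, and suppose that the type of $A_j$ is within $5\delta$ of $\mu$. The random order of $A_j$ has not yet been used. By Chebyshev's inequality, $\kappa_j\in U$ except with probability $O(\log^{-2}m)$. Since $|C_j|=o(|A_j|)$, the type $\kappa'$ of $A_j\setminus C_j$ also lies in $U$.

By compactness, $|D(\kappa^{T_i(\kappa)\pm\zeta})-\theta_i|$ is bounded away from zero on $U$. Lemma 4.4 therefore shows that the clock is accurate except with probability $O(\log^{-2}m)$.

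Condition also on the set $C_j$ and on its trajectory, assumed accurate. The times at which blocks are accelerated are now deterministic, and the blocks evolve independently given their initial words. Write $T_i=T_i(\kappa_j)$.

Consider first a block whose initial letters are independent with law $\kappa'$. It evolves freely until time $T_1-\zeta$. By (9) and choice 2, it then lies in $K$ with probability at least $1-\delta$.

The rest of the round lasts at most $2\eta$, and moves out of $K$ have total rate at most $nq$. Suppressing these moves thus changes the law of the block by at most $\delta$. Acceleration is in force throughout $[T_1+\zeta,\ T_2-\zeta]$, an interval of length at least $\zeta$. So the restricted chain runs for an effective time of at least $\Lambda\zeta$, and ends within $\delta$ of stationarity. By Lemma 4.3(b), the expected final type of the head is within $4\delta$ of $\mu$.

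The actual initial letters are sampled without replacement. For any two blocks, their joint law is within $O(1/|A_j|)$ of that of $2n$ independent samples from $\kappa'$. Hence the final type of $A_{j+1}$ has expectation within $4\delta+o(1)$ of $\mu$, and each of its entries has variance $O(1/|A_j|)$. It is therefore within $5\delta$ of $\mu$ except with probability $O(\log^{-3}m)$.

Summing over the $J=O(\log m)$ rounds proves the lemma. □

**Comparison of the two processes.** Couple the accelerated chain with the auxiliary process so that they agree until their rates first differ. We claim that if all rounds are successful, this does not happen before the end of round $J$.

Every round has length between $\tau-\xi$ and $\tau+3\xi$, so all ages that occur are below $\log^2m$. Consider a moment in round $j$.

- For $i<j$, round $i$ has ended, so $R_i<\theta_2$ and switch $i$ is off.
- Clock $j$ has age at most $\tau+3\xi\le3\tau/2-2\xi\le T_3(\kappa_j)-\zeta$. So $R_j>\theta_3$, and all switches after $j$ are off.
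- If $R_j<\theta_1$, then clock $j$ has age at least $\tau-2\xi$. Every earlier clock then has age at least $2\tau-3\xi\ge3\tau/2+2\xi$, and so reads less than $\theta_3$.

Thus switch $j$ is on exactly when $\theta_2<R_j<\theta_1$, and no other switch is on. This proves the claim.

**Conclusion.** Let $Z$ be the set of configurations with $R_j\le\theta_3$ for all $j\le J$. Since $\theta_3>0$ and $|C_j|\ge\log^2m$, inequality (2) gives $\pi^{\otimes m}(Z)=1-o(1)$.

If all rounds are successful, then $R_j>\theta_3$ throughout round $j$. So the chain avoids $Z$ up to time $t^*=J(\tau-\xi)$. By Lemma 5.1 and averaging, we can fix the random orders so that this has probability $1-o(1)$.

For the resulting weights, $\Delta(t^*)=1-o(1)$ and $\mathcal S\ge(1-o(1))t^*$. Hence $\mathcal T\ge t^*$ for large $m$, and $\mathcal T_\infty\ge2t^*$ by (3). Finally, by (8),
$$\frac{t^*}{\log m}\longrightarrow\frac{\tau-\xi}{\log(1/r)}>\frac1\beta.$$
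This proves Theorem 3.1(b). Corollary 3.2 follows by letting $\beta$ decrease to $\alpha$. □

### 5.3 Cayley graphs: proof of Theorem 3.3(a) and (c)

Note that $\log N$ has order $m\log m$, and $\log\log N$ has order $\log m$.

Let $P$ be the lazy walk on $G$, and let $L$ be the identity minus the transition matrix of simple random walk on $B$. Fix an orthonormal eigenbasis of $L$ containing the constant function. Choose one basis element $\phi_v$, with eigenvalue $\gamma_v$, for each lamp $v$. The functions
$$(z,u)\mapsto f(u)\prod_v\phi_v(z_v)$$
form an invariant subspace of dimension $m$, on which $I-P$ acts as $\frac14(L+\operatorname{diag}(\gamma_v))$. These subspaces are orthogonal and span all functions on $G$.

Let $S$ be the set of lamps with $\phi_v$ nonconstant. With respect to the uniform measure on $B$, the mean $\bar f$ satisfies $(|S|/m)\bar f^{\,2}\le2\|f1_S\|_2^2+2\operatorname{Var}f$. Consequently
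$$\frac14\big\langle f,(L+\operatorname{diag}(\gamma_v))f\big\rangle\ge\frac\gamma4\big(\operatorname{Var}f+\|f1_S\|_2^2\big)\ge\frac{\gamma|S|}{12m}\|f\|_2^2.$$
At most $m^{2j}$ of the subspaces have $|S|=j$. So for integers $t\ge48\gamma^{-1}m\log m$,
$$\operatorname{tr}P^t-1\le\operatorname{tr}e^{-t(I-P)}-1\le me^{-\gamma t/4}+m\sum_{j\ge1}m^{2j}m^{-4j}=o(1).$$
Both operators are positive semidefinite and $G$ is transitive. Hence, for each of them, the trace minus $1$ equals the uniform distance from stationarity. This proves the upper bounds in (a). The lower bound holds because the lazy walk reaches at most $(2d+1)^t$ vertices in $t$ steps.

For (c), the first inequality in (5) now gives $1/\alpha_{\rm LS}=O(\log N)$. Weights in $[1,2]$ change the stationary distribution and the Dirichlet form by bounded factors, so they change $\alpha_{\rm LS}$ by a bounded factor [7, Lemma 3.3]. The second inequality in (5) bounds the uniform mixing time of the continuous-time version of the reweighted walk by $C\log N\log\log N$. This bound passes to the lazy walk by (3), since $x^t\le e^{-(1-x)t}$ for eigenvalues $x\in[0,1]$. □

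### 5.4 Cayley graphs: proof of Theorem 3.3(b)

We prescribe a potential and a current on $G$, and define the weights by Ohm's law.

Let $b=d+1$ and $a=\varepsilon/(20b)$, and take $h,s,M,k$ from Lemma 4.5. Let $\rho$ be the distance in $B$ from a fixed vertex. Since $B$ is bipartite, $\rho$ changes by exactly $1$ along every edge. Define
$$Y(z)=\sum_v|k(v)|\,\rho(z_v),\qquad\chi(z)=\prod_{v\text{ matched}}(-1)^{\rho(z_v)},$$
and
$$\Phi(z,u)=h(u)+a\,\chi(z)s(u)+a^2Y(z).$$

The table defines a current $\iota$ on each edge out of $(z,u)$, and lists the increment of $\Phi$ along that edge. Here $\chi=\chi(z)$.

| Move | Current $\iota$ | Increment of $\Phi$ |
|---|---|---|
| lamp, $u$ unmatched | $0$ | $0$ |
| lamp, $u$ matched | $-2a\chi k(u)$ | $-2a\chi s(u)\pm a^2k(u)$ |
| walker to $v$, $uv\notin M$ | $h(v)-h(u)$ | $h(v)-h(u)+a\chi(s(v)-s(u))$ |
| walker to $v=\bar u$ | $(1-ad\chi)(h(v)-h(u))$ | $h(v)-h(u)+a\chi(s(v)-s(u))$ |

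The current changes sign when an edge is reversed. In the second row this is because the move flips $\chi$.

At a matched vertex $u$, the $d$ lamp moves carry total current $-2ad\chi k(u)$. The extra term in the last row is $-ad\chi(h(\bar u)-h(u))=2ad\chi k(u)$. These cancel, so for every state $x=(z,u)$,
$$\sum_{y\sim x}\iota(x,y)=\sum_{v\sim u}(h(v)-h(u))\le1.\tag{10}$$

By Lemma 4.5(b) and (c), the two entries in each of the last three rows are within relative error $2ab=\varepsilon/10$ of a common number. That number is $-2a\chi k(u)$ in the second row and $h(v)-h(u)$ in the last two. In particular the current and the increment vanish together. Put $w=1$ where they vanish, and otherwise put
$$w(x,y)=\frac{10+\varepsilon}{10-\varepsilon}\cdot\frac{\iota(x,y)}{\Phi(y)-\Phi(x)}.$$
These weights are symmetric, and
$$1\le w\le\Big(\frac{10+\varepsilon}{10-\varepsilon}\Big)^2\le1+\varepsilon.$$
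By (10), $\sum_{y\sim x}w(x,y)(\Phi(y)-\Phi(x))\le11/9$. Hence $\Phi$ has drift at most $1$ per unit time, both for the reweighted lazy walk and for the accelerated walk.

Start with $\rho(z_v)=0$ for all $v$, and with the walker at a vertex where $h=1$. Since $|as|\le h/10$, the initial value of $\Phi$ is less than $2$, and $\Phi\ge a^2Y$ everywhere. Therefore, at time $t$,
$$\mathsf E\,Y\le\frac{t+2}{a^2}.\tag{11}$$

Put $W=\sum_v|k(v)|$ and $\ell=\lfloor\frac12\log_dm\rfloor$. At most $\sqrt m$ vertices of $B$ have $\rho<\ell$. If $Y<\ell W/2$, then the lamps with $\rho(z_v)<\ell$ carry more than half of the total weight $W$. By Markov's inequality, this has probability at most $2/\sqrt m$ under the uniform distribution on $G$. It thus has probability at most $4/\sqrt m$ under the stationary distribution of either perturbed walk.

On the other hand, if $t+2\le a^2\ell W/4$, then (11) shows that $Y<\ell W/2$ at time $t$ with probability at least $1/2$. For large $m$ it follows that $\Delta(t)>1/4$. By Lemma 4.5(d),
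$$\mathcal T+2\ge\frac{a^2\ell W}4\ge c\,\varepsilon^3m\log^2m.$$
Since $\mathcal T\ge1$ for large $m$, the additive $2$ can be absorbed into the constant. As $m\log^2m$ has order $\log N\log\log N$, the proof is complete. □
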